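# The Total Cost of Federated Learning on Any Architecture: Algorithm, Lower Bound and Application to Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the *total cost* of smooth, strongly convex federated learning. An architecture is described by the kinds of rounds it offers. Each kind has a price and gives access to a set of data points, which may be random with arbitrary correlations. For **every** such architecture we determine the optimal total cost up to logarithmic factors. Per digit of accuracy, it is

$$C_{\rm all}+\sup_{0<B\le C_{\rm all}}B\sqrt{V(B)/\mu}.$$

Here $C_{\rm all}$ is the price of reaching all the data once, $\mu$ is the strong convexity constant, and $V(B)$ is the minimax error of estimating a *single sum* with budget $B$. The upper bound is attained by an accelerated method with nested variance reduction. The lower bound covers randomized methods with arbitrary local training, and comes from turning any hard estimation problem into a hard quadratic on a tensor space. We also show that reaching every group of clients often enough does not suffice. With overlapping hubs, that criterion underestimates the cost by a factor polynomial in the number of clients.

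## 1 Introduction

A federated learning (FL) system pays for communication and for local computation, at prices that depend on how it is built. Malinovsky, Yi and Richtárik (2022) proposed to compare local training (LT) methods by the sum of these payments. They showed that variance reduction (VR) can lower the total cost of ProxSkip (Mishchenko et al., 2022). They also observed that new gradient estimators support new architectures, such as regional hubs between the clients and the server. This raises a general question.

> *Given an architecture and its prices, what is the smallest total cost of training, and which gradient estimator achieves it?*

We answer both parts, up to logarithmic factors.

### 1.1 Formalism

We consider the problem

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\sum_{j=1}^n f_j(x).\tag{1}$$

Averaging weights are absorbed into the components $f_j$. The components are partitioned among *clients*. A client is any unit that can work on its own during a round, so a hub with all its devices may count as one client.

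### 1.2 Architectures

An *architecture* is a finite list of round types. Type $r$ has a price $c_r>0$ and a distribution $\nu_r$ over subsets of $[n]:=\{1,\dots,n\}$. Every component must have positive probability of appearing under some type. A round proceeds as follows.

- **(a) Sampling.** The server picks a type $r$ and pays $c_r$. A set $S\sim\nu_r$ is drawn independently of the past and revealed.
- **(b) Local training.** The server sends arbitrary messages to the clients. Each client makes adaptive oracle calls to those of its components that lie in $S$. A call returns the value and gradient, or the proximity operator, of one component at one point.
- **(c) Aggregation.** The clients send arbitrary replies.

If all $\nu_r$ are point masses, an architecture is an arbitrary price list for sets of components. A single type of price $1$ describes an arbitrary participation pattern that the server cannot control.

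### 1.3 Total cost

A *method* is any randomized procedure of this form, defined for every dimension $d$. Its number of oracle calls must be bounded by some $Q$ that does not depend on $d$, but $Q$ may be arbitrarily large. This is the usual large-scale convention, which prevents a client from learning and transmitting its whole function.

A method is *$\varepsilon$-accurate* if its output satisfies

$$\mathbb E[f(\hat x)-f(x_\star)]\le\varepsilon\,(f(0)-f(x_\star))$$

on every problem obeying the assumptions of Section 3.1, where $x_\star$ is the minimizer. Its *total cost* is the worst-case expected sum of the prices it pays. We write $\mathrm{Cost}_\star(\varepsilon)$ for the infimum over all $\varepsilon$-accurate methods.

## 2 Three Lines of Earlier Work

**Table 1.** Results on the cost of distributed convex optimization.

| Line of work | Architectures covered | Lower bounds | Selected references |
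|---|---|---|---|
| 1. Fixed cost models | one at a time | yes | Arjevani and Shamir (2015), Woodworth and Srebro (2016) |
| 2. General estimators | any given sampling | no | Qian et al. (2021), Malinovsky et al. (2022) |
| 3. Networks | graphs | by paths and cuts | Scaman et al. (2017), Tyurin (2026) |
| **This work** | any prices and samplings | yes, for each one | Theorem 1 |

### 2.1 Fixed cost models

Let $\kappa$ be the condition number. If only rounds are charged, the optimal cost per digit is of order $\sqrt\kappa$ (Arjevani and Shamir, 2015). If only gradients are charged, it is essentially $n+\sqrt{n\kappa}$ (Woodworth and Srebro, 2016; Allen-Zhu, 2017; Lan and Zhou, 2018). Other specific models have been treated by Woodworth et al. (2021), Novoselov et al. (2026) and Wang (2026), under bounded variance, interpolation and Hessian similarity, respectively.

### 2.2 General estimators

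Gower et al. (2019) and Qian et al. (2021) analyze stochastic methods under arbitrary sampling. Malinovsky et al. (2022) analyze ProxSkip with a general estimator and compute the resulting total cost. These papers are the closest to ours in aim. They give upper bounds in terms of the variance of one estimator. We show that the optimal cost depends on how the best achievable error decreases as rounds are combined.

### 2.3 Networks

Scaman et al. (2017), Hendrikx et al. (2021) and Tyurin (2026) give optimal rates in graph models, and Nabli and Oyallon (2023) count individual messages. Cut arguments are also a standard tool for topology-dependent communication complexity (Chattopadhyay and Rudra, 2015). In optimization, the usual argument places each link of Nesterov's chain on some of the machines, so that progress stops until one of them is reached. Section 4.2 shows that this obstacle does not determine the cost in general.

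## 3 Survey-VR: A Variance Reduction Framework for Any Architecture

### 3.1 Standard assumptions

**Assumption 1.** Each $f_j$ is convex and $L_j$-smooth, with $L_j>0$.

We write $L(U):=\sum_{j\in U}L_j$, $L:=L([n])$ and $L_{\min}:=\min_jL_j$.

**Assumption 2.** The function $f$ is $\mu$-strongly convex, and $\kappa:=L/\mu\ge4$.

**Assumption 3.** The set $U$ of components of any one client satisfies $L(U)\le 2L/3$.

Assumption 3 is used only in the lower bound. Some such condition is needed, because a client that owns all the data can solve (1) alone. We make no similarity assumption.

Put $\Lambda:=\log(24L/L_{\min})$. When the $L_j$ are equal, $\Lambda=\log(24n)$.

### 3.2 Modelling gradient estimators by surveys

A *policy* is a randomized rule that plays rounds, sees only the sets drawn, and eventually stops. Let $T$ be the union of these sets. The policy has *budget* $B$ if it never pays more than $B$ in total. We denote by $C_{\rm all}$ the least expected price of a policy that always ends with $T=[n]$.

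A *survey* is a policy that also outputs weights $w\in\mathbb R^n$ supported on $T$. Its *risk* is the smallest $v$ such that

$$\mathbb E\Big(\sum_{j}w_ja_j-\sum_ja_j\Big)^2\le v\sum_j\frac{a_j^2}{L_j}\qquad\text{for all }a\in\mathbb R^n.\tag{2}$$

The weights may be biased or negative. Let $V(B)$ be the infimum of the risk over surveys with budget $B$, and define

$$\Gamma:=C_{\rm all}+\sup_{0<B\le C_{\rm all}}B\sqrt{\frac{V(B)}{\mu}}.\tag{3}$$

The function $V$ depends only on the architecture and the numbers $L_j$.

### 3.3 Main result

Throughout, $c$ and $c'$ denote positive universal constants.

**Theorem 1 (Optimal total cost).** *Let Assumptions 1–3 hold. For every architecture and every $\varepsilon\le e^{-500\Lambda}$,*

$$\frac{c}{\Lambda}\,\Gamma\log\frac1\varepsilon\ \le\ \mathrm{Cost}_\star(\varepsilon)\ \le\ c'\Lambda^{3/2}\,\Gamma\log\frac1\varepsilon.$$

*If $\Gamma\ge4000\,C_{\rm all}$, the lower bound holds without the factor $1/\Lambda$ and for all $\varepsilon\le e^{-70}$.*

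For a fixed architecture and fixed $L_j$, the last condition holds whenever $\kappa$ is large enough. The next two subsections state the two halves of the theorem.

### 3.4 The method

Put

$$B_\ell:=\frac{2^{\ell+1}\Gamma}{\sqrt\kappa},\qquad v_\ell:=4^{-\ell}L,$$

and let $H$ be the smallest integer $H\ge1$ with $B_H\ge C_{\rm all}$.

For $0\le\ell<H$, Lemma 1 constructs a survey whose weights $\omega^\ell$ have mean $\mathbf 1$, whose risk is at most $32v_\ell$, and whose expected price is at most $4B_\ell$. Define

$$\mathcal E_\ell(x,y):=\sum_j\omega_j^\ell\big(\nabla f_j(x)-\nabla f_j(y)\big),$$

where each evaluation runs a fresh copy of the survey.

The method keeps $H$ control vectors. Those that move often are compared by cheap surveys, and those that move rarely by accurate ones.

> **Algorithm 1: Survey-VR**
>
> **Parameters:** $\rho=\frac1{80\sqrt{H\kappa}}$, $\ \theta=2\rho$, $\ \alpha_\ell=\frac{2^{-\ell}-\rho}{H}$ for $1\le\ell\le H$, $\ \alpha_0=1-\theta-\sum_{\ell\ge1}\alpha_\ell$.
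>
> **Initialize:** $z=y^0=\dots=y^H=0$, $\ h^1=\dots=h^{H-1}=0$, $\ h^H=\nabla f(0)$.
>
> **Repeat** (the subscript $+$ marks new values, and other variables are kept):
>
> 1. Set $x=\theta z+\sum_{\ell=0}^H\alpha_\ell y^\ell$.
> 2. Draw independent coins $\chi_\ell\in\{0,1\}$ with $\mathrm{Prob}(\chi_\ell=1)=2^{-\ell}$. Running survey $\ell\ge1$ only if $\chi_\ell=1$, set
> $$g=\mathcal E_0(x,y^1)+\sum_{\ell=1}^{H-1}\Big[h^\ell+2^\ell\chi_\ell\big(\mathcal E_\ell(y^\ell,y^{\ell+1})-h^\ell\big)\Big]+h^H.$$
> 3. Set $z_+=\dfrac{z+\theta x-\theta g/\mu}{1+\theta}$ and $y^0_+=x+\theta(z_+-z)$.
> 4. Draw $J\in\{0,\dots,H\}$ with $\mathrm{Prob}(J\ge\ell)=2^{-\ell}$. Set $y^\ell_+=y^0$ for $1\le\ell\le J$, and $h^\ell_+=0$ for $1\le\ell<J$.
> 5. If $1\le J<H$, set $h^J_+=\mathcal E_J(y^J_+,y^{J+1})$. If $J=H$, set $h^H_+=\nabla f(y^H_+)$.
>
> **Output:** $y^0$.

**Theorem 2 (Upper bound).** *Let Assumptions 1 and 2 hold. After $t$ iterations of Survey-VR,*

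$$\mathbb E[f(y^0)-f(x_\star)]\le4(1-\rho)^t\,(f(0)-f(x_\star)).$$

*For $0<\varepsilon<1$, accuracy $\varepsilon$ is reached at total cost $\mathcal O(H^{3/2}\,\Gamma\log(4/\varepsilon))$. Moreover, $H\le\min\{2\Lambda,\frac12\log_2\kappa\}$.*

The method combines three known ideas:

- the negative momentum of Katyusha (Allen-Zhu, 2017), in the loopless form of Kovalev et al. (2020);
- nested control vectors, introduced for nonconvex problems by Zhou et al. (2018);
- randomized removal of bias (Rhee and Glynn, 2015).

The coins in step 2 keep $g$ unbiased although the stored vectors $h^\ell$ are noisy.

Survey-VR evaluates at most two gradients per component reached in a round, and its clients keep no state. By Theorem 1, local training cannot lower the worst-case total cost by more than logarithmic factors on any architecture.

### 3.5 The lower bound

**Theorem 3 (Lower bound).** *Let Assumptions 1–3 hold.*

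*(a) If $V(B)\ge10^6\mu$ and $\varepsilon\le e^{-70}$, then $\mathrm{Cost}_\star(\varepsilon)\ge c\,B\sqrt{V(B)/\mu}\,\log(1/\varepsilon)$.*

*(b) If $\varepsilon\le e^{-500\Lambda}$, then $\mathrm{Cost}_\star(\varepsilon)\ge c\,C_{\rm all}\log(1/\varepsilon)/\Lambda$.*

*Both bounds hold already for quadratics in which each $f_j$ is $(\mu L_j/L)$-strongly convex.*

The proof has three parts.

1. Duality turns a large value of $V(B)$ into a unit vector and one line per component. All the lines together control the vector, but the lines that can be reached cheaply span a subspace far from it.
2. We build a chain in which each link tensors the current block with a nearly identical vector. A method can learn *part* of a link cheaply, so there is no last discovered coordinate to track. We instead construct an explicit vector that is orthogonal to everything the method can generate.
3. A random rotation extends the bound to all randomized methods.

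The configuration in part 1 is a span program in the sense of Karchmer and Wigderson (1993) and Reichardt (2009). The chain generalizes that of Nesterov (2004). The rotation argument follows the reduction to block Krylov methods of Chewi et al. (2023). Appendix C proves all three parts in full.

## 4 Old and New FL Architectures

### 4.1 Four examples

**Corollary 1.** *The values of $\Gamma$ in Table 2 are correct up to universal constants.*

**Table 2.** We take $L_j=L/n$ except in row 3. In rows 1 and 2, $M\ge2$.

| | Architecture | Price of a round | $\Gamma$ |
|---|---|---|---|
| 1 | $M$ clients with $m$ data points each | $1+\delta\cdot$(largest local batch) | $(1+\delta)\sqrt\kappa+\delta\big(m+\sqrt{m\kappa/M}\big)$ |
| 2 | $M$ hubs with $m$ devices each | $c_0+c_1\cdot$(hubs used) $+\,c_2\cdot$(devices used) | $c_0\sqrt\kappa+c_1(M+\sqrt{M\kappa})+c_2(n+\sqrt{n\kappa})$ |
| 3 | Clients with response times $t_j$ | $\max_{j\in S}t_j$ | $\max_jt_j\big(1+\sqrt{L(\{i:t_i\ge t_j\})/\mu}\big)$ |
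| 4 | An $m\times m$ array of clients, with one uniformly random row or column available | $1$ | $m\log m+\sqrt\kappa$ |

Row 1 is the cost model of Malinovsky et al. (2022), and our $\kappa$ is their $L_{\max}/\mu$. Minibatch Katyusha already attains this value, so the row serves as a check. Row 2 is their hub architecture with a price on every link.

In row 4, each round reaches a fraction $1/m$ of the clients, and they are strongly correlated. One round gives variance of order $L$. Once full gradients are paid for, the guarantee of loopless Katyusha with this minibatch is of order at least $\sqrt{m\kappa}$. For $\kappa\ge n$, Survey-VR needs only as many rounds as full participation, up to logarithms.

### 4.2 Overlapping hubs: reaching the data is not enough

The chain arguments of Section 2.3 suggest that each set $U$ of components has to be reached about $1+\sqrt{L(U)/\mu}$ times per digit. The cheapest way to do this costs

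$$\Gamma_{\rm reach}:=\min_{\tau\ge0}\Big\{\sum_r\tau_rc_r:\ \sum_r\tau_r\,\nu_r(S\cap U\ne\emptyset)\ge1+\sqrt{L(U)/\mu}\ \text{ for all }U\ne\emptyset\Big\}.$$

One might expect this cut-type program to give the optimal cost. It can be wrong by a polynomial factor.

**Theorem 4.** *For arbitrarily large $n$ there is an architecture with $n$ clients and $L_j=L/n$ such that, for all $\kappa\ge n$ and $\varepsilon\le e^{-70}$,*

$$\Gamma_{\rm reach}\le c'\sqrt{\kappa\log n},\qquad \mathrm{Cost}_\star(\varepsilon)\ge c\,n^{1/6}\sqrt{\frac{\kappa}{\log n}}\,\log\frac1\varepsilon.$$

In this architecture each client is attached to two of $M$ hubs. Polling one hub costs $1$, and polling everybody costs $\sqrt M$. A few random hubs meet any large set of clients. However, the replies from one hub can share a common error, and the sampled hubs have too few clients in common to cancel these errors.

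## 5 Limitations

The bounds match up to powers of $\Lambda$, and the exact logarithmic factors remain open. The lower bound needs very large dimension. The problem class is specified by $L_1,\dots,L_n$ and $\mu$, so extra structure, such as similarity or a smaller smoothness constant for $f$, can lower the cost. Prices do not depend on message length, so compression is outside the model. Finally, the surveys are designed once, before training, and we do not claim that this can be done efficiently for every architecture.

## References

- Z. Allen-Zhu (2017). Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*.
- Y. Arjevani, O. Shamir (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- A. Chattopadhyay, A. Rudra (2015). The range of topological effects on communication. arXiv:1504.06602.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan (2023). Query lower bounds for log-concave sampling. *FOCS*.
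- R. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, P. Richtárik (2019). SGD: General analysis and improved rates. *ICML*.
- H. Hendrikx, F. Bach, L. Massoulié (2021). An optimal algorithm for decentralized finite-sum optimization. *SIAM J. Optim.*
- M. Karchmer, A. Wigderson (1993). On span programs. *Structure in Complexity Theory*.
- D. Kovalev, S. Horváth, P. Richtárik (2020). Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*.
- G. Lan, Y. Zhou (2018). An optimal randomized incremental gradient method. *Math. Program.*
- G. Malinovsky, K. Yi, P. Richtárik (2022). Variance reduced ProxSkip: Algorithm, theory and application to federated learning. arXiv:2207.04338.
- K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik (2022). ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*.
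- A. Nabli, E. Oyallon (2023). DADAO: Decoupled accelerated decentralized asynchronous optimization. *ICML*.
- Y. Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov (2026). The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354.
- X. Qian, Z. Qu, P. Richtárik (2021). L-SVRG and L-Katyusha with arbitrary sampling. *JMLR*.
- B. Reichardt (2009). Span programs and quantum query complexity. *FOCS*.
- C.-H. Rhee, P. Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*.
- A. Tyurin (2026). Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.
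- R. Wang (2026). Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835.
- B. Woodworth, B. Bullins, O. Shamir, N. Srebro (2021). The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*.
- B. Woodworth, N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- D. Zhou, P. Xu, Q. Gu (2018). Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.

# Appendix

## A Basic Facts

### A.1 Bregman divergence

Let $D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Summing the standard inequality $\|\nabla f_j(x)-\nabla f_j(y)\|^2\le2L_jD_{f_j}(x,y)$ gives

$$\sigma(x,y):=\sum_j\frac{\|\nabla f_j(x)-\nabla f_j(y)\|^2}{L_j}\le2D_f(x,y).\tag{4}$$

### A.2 Surveys

Inequality (2) extends to vectors $a_j$ by summing over coordinates. The choice $w=0$ and the Cauchy–Schwarz inequality give $V(B)\le L$. Taking $a_j=L_j$ on a set $U$ and $a_j=0$ elsewhere shows that

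$$\text{risk}\ \ge\ \mathrm{Prob}(T\cap U=\emptyset)\,L(U).\tag{5}$$

A policy with budget $C_{\rm all}/3$ ends with $T=[n]$ with probability at most $1/2$. Otherwise, repeating it until success would have expected price below $C_{\rm all}$. Some component is therefore missed with probability at least $1/(2n)$, and (5) gives

$$V(C_{\rm all}/3)\ge \frac{L_{\min}}{2n}.\tag{6}$$

### A.3 Splitting the clients

Under Assumption 3, the clients can be split into two groups whose component sets $I_1,I_2$ satisfy $L(I_1),L(I_2)\ge L/3$. If some client has weight at least $L/3$, take it alone as the first group. Otherwise, add clients to the first group until its weight reaches $L/3$.

## B Analysis of Survey-VR

### B.1 Removing the bias

**Lemma 1.** *For $0\le\ell<H$ there is a survey with $\mathbb E\,\omega^\ell=\mathbf 1$, risk at most $32v_\ell$, and expected price at most $4B_\ell$.*

*Proof.* For each $0\le i\le H$ there is a survey $w^i$ with risk at most $v_i$ and expected price at most $B_i$. Indeed, if $B_i<C_{\rm all}$, then (3) gives $V(B_i)\le\mu\Gamma^2/B_i^2=v_i/4$. Otherwise we reach all components and take $w^i=\mathbf 1$. In particular, $w^H=\mathbf 1$.

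Let $\tilde w^i$ be copies of the $w^i$, and let $\pi_i$ be coins with mean $3^{\ell-i}$, all independent. Set

$$\omega^\ell:=w^\ell+\sum_{i=\ell+1}^H3^{i-\ell}\pi_i\,(w^i-\tilde w^{i-1}),$$

running the surveys in term $i$ only if $\pi_i=1$. The expectations telescope to $\mathbf 1$. The variances of the terms add, so the risk is at most

$$v_\ell+\sum_{i>\ell}3^{i-\ell}(2v_i+2v_{i-1})\le v_\ell+10v_\ell\sum_{s\ge1}(3/4)^s=31v_\ell.$$

The expected price is at most $B_\ell+\frac32B_\ell\sum_{s\ge1}(2/3)^s=4B_\ell$. ∎

### B.2 Variance of the estimator

Write $D_\ell:=D_f(y^\ell,x)$ and $\xi:=g-\nabla f(x)$.

**Lemma 2.** *In every iteration, $\xi$ has mean zero given the past, and*

$$\mathbb E\|\xi\|^2\le768\,L\sum_{\ell=1}^H2^{-\ell}\,\mathbb E D_\ell.$$

*Proof.* For $1\le\ell<H$, put $\Delta^\ell:=\nabla f(y^\ell)-\nabla f(y^{\ell+1})$. The $\ell$-th bracket in step 2 has conditional mean $\Delta^\ell$, and $h^H=\nabla f(y^H)$. So the conditional mean of $g$ telescopes to $\nabla f(x)$.

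We claim that, in every iteration,

$$\mathbb E\|h^\ell-\Delta^\ell\|^2\le32v_\ell\,\mathbb E\,\sigma(y^\ell,y^{\ell+1}).\tag{7}$$

Initially both sides vanish. For the inductive step, condition on $J$, which is independent of the current state. If $J<\ell$, neither side changes. If $J=\ell$, the inequality is Lemma 1. If $J>\ell$, both sides become zero.

Given the past, the terms of $g$ are independent, and the $\ell$-th bracket has variance at most

$$2^\ell\big(\|h^\ell-\Delta^\ell\|^2+32v_\ell\,\sigma(y^\ell,y^{\ell+1})\big).$$

By (4), $\sigma(x,y^1)\le2D_1$ and $\sigma(y^\ell,y^{\ell+1})\le4(D_\ell+D_{\ell+1})$. Together with (7), this gives

$$\mathbb E\|\xi\|^2\le64L\,\mathbb ED_1+256L\sum_{\ell=1}^{H-1}2^{-\ell}\,\mathbb E[D_\ell+D_{\ell+1}],$$

which implies the stated bound. ∎

### B.3 Proof of Theorem 2

**STEP 1 (Parameters).** If $H\ge2$, minimality of $H$ gives $2^H<C_{\rm all}\sqrt\kappa/\Gamma$. This ratio is at most $\sqrt\kappa$. By (3), (6) and $n\le L/L_{\min}$, it is also at most $3\sqrt{2nL/L_{\min}}\le5L/L_{\min}$. Both bounds on $H$ follow, and they also hold for $H=1$.

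In particular $\rho\le2^{-H-1}$, so $\alpha_\ell\ge2^{-\ell}/(2H)$ for $\ell\ge1$. Also $\sum_{\ell\ge1}\alpha_\ell\le1/2$, so $\alpha_0\ge0$. The value of $\rho$ gives

$$L\theta^2\le\frac\mu2,\qquad \frac{\theta^2}{\mu}\cdot768L\,2^{-\ell}\le\alpha_\ell\quad(1\le\ell\le H).\tag{8}$$

**STEP 2 (One iteration).** The point $z_+$ minimizes

$$u\mapsto\theta\langle g,u\rangle+\tfrac{\theta\mu}2\|u-x\|^2+\tfrac\mu2\|u-z\|^2.$$

Comparing the values at $z_+$ and $x_\star$ and dropping a nonnegative term, we get

$$\theta\langle g,z_+-x_\star\rangle+\tfrac\mu2\|z_+-z\|^2+\tfrac{(1+\theta)\mu}2\|z_+-x_\star\|^2\le\tfrac{\theta\mu}2\|x-x_\star\|^2+\tfrac\mu2\|z-x_\star\|^2.\tag{9}$$

Smoothness of $f$, the first part of (8), and Young's inequality give

$$f(y^0_+)\le f(x)+\theta\langle g,z_+-z\rangle+\tfrac{\theta^2}\mu\|\xi\|^2+\tfrac\mu2\|z_+-z\|^2.\tag{10}$$

Step 1 of the algorithm implies $\theta(x_\star-z)=\theta(x_\star-x)+\sum_{\ell\ge0}\alpha_\ell(y^\ell-x)$. By strong convexity and the definition of $D_\ell$,

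$$f(x)+\theta\langle\nabla f(x),x_\star-z\rangle+\tfrac{\theta\mu}2\|x-x_\star\|^2\le\theta f(x_\star)+\sum_{\ell\ge0}\alpha_\ell\big(f(y^\ell)-D_\ell\big).\tag{11}$$

Add (9) and (10), take expectations, and apply (11). By Lemma 2 and (8), the terms $-\alpha_\ell D_\ell$ absorb the variance. With $F:=f-f(x_\star)$, we obtain

$$\mathbb E\Big[F(y^0_+)+\tfrac{(1+\theta)\mu}2\|z_+-x_\star\|^2\Big]\le\mathbb E\Big[\sum_{\ell\ge0}\alpha_\ell F(y^\ell)+\tfrac\mu2\|z-x_\star\|^2\Big].\tag{12}$$

**STEP 3 (Lyapunov function).** Define

$$\Psi:=F(y^0)+\frac1H\sum_{\ell=1}^HF(y^\ell)+\frac{(1+\theta)\mu}2\|z-x_\star\|^2.$$

For $\ell\ge1$, we have $\mathbb EF(y^\ell_+)=(1-2^{-\ell})\mathbb EF(y^\ell)+2^{-\ell}\mathbb EF(y^0)$. Add these identities, divided by $H$, to (12). The coefficients satisfy

$$\alpha_\ell+\frac{1-2^{-\ell}}H=\frac{1-\rho}H,\qquad\alpha_0+\sum_{\ell=1}^H\frac{2^{-\ell}}H=1-\rho,\qquad1\le(1-\rho)(1+\theta).$$

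Hence $\mathbb E\Psi_+\le(1-\rho)\mathbb E\Psi$. Initially $\Psi\le(3+\theta)F(0)\le4F(0)$, which proves the rate.

**STEP 4 (Cost).** A full gradient has expected price $C_{\rm all}\le B_H$. So an iteration has expected price at most

$$4B_0+\sum_{\ell=1}^H2\cdot2^{-\ell}\cdot4B_\ell\le\frac{24H\Gamma}{\sqrt\kappa}.$$

Multiply by $\lceil\rho^{-1}\log(4/\varepsilon)\rceil$ iterations and add $C_{\rm all}$ for the initialization. Each survey needs at most $2n$ oracle calls, so the total number of calls is bounded independently of $d$. ∎

## C Analysis of the Lower Bound

### C.1 From risk to geometry

Call a family $\mathcal B$ of subsets of $[n]$ a *$\beta$-barrier* if every policy with budget $\beta$ ends with $T\in\mathcal B$ with probability at least $1/2$. The empty policy shows that $\emptyset\in\mathcal B$.

**Lemma 3.** *Suppose $V:=V(B)>0$. There are numbers $v\in[V/4,L]$ and $\beta$ with $\beta\sqrt v=B\sqrt V/24$, a $\beta$-barrier $\mathcal B$, a unit vector $e\in\mathbb R^n$, and orthogonal projectors $\mathbf P_1,\dots,\mathbf P_n$ such that*

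$$\sum_jL_j\mathbf P_j\succeq v\,ee^\top,\qquad\mathrm{dist}^2\Big(e,\sum_{j\in T}\mathrm{range}\,\mathbf P_j\Big)\ge\frac12\quad\text{for all }T\in\mathcal B.$$

*Proof.* **STEP 1 (Duality).** The risk of a survey is $\lambda_{\max}(\mathbb E\,uu^\top)$, where $u_j=\sqrt{L_j}(w_j-1)$. Surveys can be mixed, so the matrices $\mathbb E\,uu^\top$ of surveys with budget $B$ and finite risk form a convex set. The positive semidefinite matrices of trace one form a compact convex set. By the minimax theorem, one of them, $\Sigma$, satisfies $\mathbb E\,u^\top\Sigma u\ge V$ for all these surveys.

Write $\Sigma$ as the Gram matrix of vectors $\varphi_j/\sqrt{L_j}\in\mathbb R^n$, and put

$$\Phi:=\sum_j\varphi_j,\qquad q(T):=\mathrm{dist}^2\big(\Phi,\mathrm{span}\{\varphi_j:j\in T\}\big).$$

Then $\sum_j\|\varphi_j\|^2/L_j=1$, and so $q(T)\le\|\Phi\|^2\le L$. Moreover, $u^\top\Sigma u=\|\sum_jw_j\varphi_j-\Phi\|^2$. Choosing the best weights for each $T$ shows that

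$$\mathbb E\,q(T)\ge V\quad\text{for every policy with budget }B.\tag{13}$$

**STEP 2 (From expectation to probability).** For $i\ge0$, let $\bar v_i:=4^{i-1}V$ and $\beta_i:=2^{-i}B/12$. We claim that $\{T:q(T)\ge\bar v_i\}$ is a $\beta_i$-barrier for some $i$.

Suppose not. For each $i$ with $\bar v_i\le L$, take a policy with budget $\beta_i$ and $\mathrm{Prob}(q(T)\ge\bar v_i)<1/2$, and run it $3(i+1)$ times independently. The combined policy has budget at most $\sum_i3(i+1)\beta_i=B$. Since $q$ decreases as $T$ grows, it satisfies

$$\mathbb E\,q(T)\le\bar v_0+\sum_{i\ge0}\bar v_{i+1}8^{-(i+1)}=V/2.$$

This contradicts (13). Fix an index $i$ as claimed, and let $v$, $\beta$ and $\mathcal B$ be its threshold, budget and barrier. Since $\emptyset\in\mathcal B$, we have $v\le\|\Phi\|^2\le L$.

**STEP 3 (Rescaling).** Put $e:=\Phi/\|\Phi\|$ and $s:=\sqrt v/\|\Phi\|\le1$. Let $\mathbf J$ multiply $e$ by $s$ and fix $e^\perp$. Let $\mathbf P_j$ project onto the span of $\mathbf J\varphi_j$. For every $y$, the Cauchy–Schwarz inequality gives

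$$v\langle e,y\rangle^2=\Big(\sum_j\langle\mathbf J\varphi_j,\mathbf P_jy\rangle\Big)^2\le\sum_j\frac{\|\mathbf J\varphi_j\|^2}{L_j}\sum_jL_j\|\mathbf P_jy\|^2\le\sum_jL_j\|\mathbf P_jy\|^2.$$

This is the first assertion.

Now let $T\in\mathcal B$. Rescale the part of $\Phi$ orthogonal to $\{\varphi_j:j\in T\}$ so that it has the form $e+\psi$ with $\psi\perp e$. Its squared norm is $\|\Phi\|^2/q(T)\le s^{-2}$. The vector $e+s\psi=s\mathbf J^{-1}(e+\psi)$ is orthogonal to $\mathbf J\varphi_j$ for all $j\in T$. It has inner product $1$ with $e$ and squared norm at most $2$. This proves the second assertion. ∎

### C.2 The tensor chain

Fix $0<\lambda\le L/24$. Let $k>\mu$ solve $k^2=\mu(k+\lambda)$, and put $\eta:=\mu/k$. Then

$$\eta\le\sqrt{\mu/\lambda},\qquad k\le\mu+\sqrt{\mu\lambda}\le L/2.\tag{14}$$

A *link* consists of a Euclidean space, a unit vector $e$ in it, and matrices $0\preceq\mathbf M_j\preceq\frac{L_j}8\mathbf I$ whose sum $\mathbf M$ satisfies

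$$e^\top(\mathbf M+k\mathbf I)^{-1}e=\frac1{\lambda+k}=\frac\mu{k^2}.\tag{15}$$

If instead of (15) we only know that $\mathbf M\succeq\lambda ee^\top$, we obtain a link by multiplying all $\mathbf M_j$ by a common factor in $(0,1]$. Indeed, the left side of (15) is at most $1/(\lambda+k)$ for the factor $1$, and equals $1/k$ for the factor $0$. This rescaling does not change the ranges of the $\mathbf M_j$.

The *transfer vector* of a link is

$$\zeta:=(\mathbf M+k\mathbf I)^{-1}\mathbf Me=e-k(\mathbf M+k\mathbf I)^{-1}e.$$

From (15) and $k(\mathbf M+k\mathbf I)^{-1}\preceq\mathbf I$ we get

$$\langle\zeta,e\rangle=1-\eta,\qquad1-\eta\le\|\zeta\|\le1,\qquad\|\zeta-e\|^2\le\eta.\tag{16}$$

Completing the square and using (15) again gives, for vectors $a,b$ of matching dimensions,

$$\|b-a\otimes e\|^2_{\mathbf I\otimes\mathbf M}+k\|b\|^2=\|b-a\otimes\zeta\|^2_{\mathbf I\otimes(\mathbf M+k\mathbf I)}+(k-\mu)\|a\|^2.\tag{17}$$

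We say that a link *$p$-blocks* a set $T$ if the squared distance from $\zeta/\|\zeta\|$ to $\sum_{j\in T}\mathrm{range}\,\mathbf M_j$ is at least $p$.

Two one-dimensional links are always available. For $i\in\{1,2\}$, take $\mathbf M_j=L_j/8$ for $j\notin I_i$ and $\mathbf M_j=0$ for $j\in I_i$. Their sum is at least $L/24\ge\lambda$, so they can be rescaled to a link. This link $1$-blocks every subset of $I_i$.

Suppose we are given a third link. Repeat the three links cyclically at positions $t=1,\dots,N$, and denote the data at position $t$ by $\mathcal H_t,e_t,\mathbf M_{t,j},\zeta_t$. The variable is $x=(x_0,\dots,x_N)$, with $x_0\in\mathbb R$ and $x_t\in\mathcal H_1\otimes\dots\otimes\mathcal H_t$. Let $d_0$ be its dimension. Define

$$\bar f_j(x):=\frac12\sum_{t=1}^N\|x_t-x_{t-1}\otimes e_t\|^2_{\mathbf I\otimes\mathbf M_{t,j}}+\frac{L_j}L\Big(\frac\mu2\|x\|^2+\frac{k-\mu}2\|x_N\|^2-kx_0\Big).\tag{18}$$

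Write $\bar f_j(x)=\frac12x^\top\mathbf A_jx-\frac{L_j}Lk\langle b,x\rangle$, where $b=(1,0,\dots,0)$. The map $x\mapsto(x_t-x_{t-1}\otimes e_t)_t$ has norm at most $2$. By (14),

$$\frac{\mu L_j}L\mathbf I\preceq\mathbf A_j\preceq\Big(\frac{L_j}2+\frac{kL_j}L\Big)\mathbf I\preceq L_j\mathbf I.$$

Applying (17) for $t=N,N-1,\dots,1$, with $\mathbf M_t:=\sum_j\mathbf M_{t,j}$, gives

$$\sum_j\bar f_j(x)=\frac12\sum_{t=1}^N\|x_t-x_{t-1}\otimes\zeta_t\|^2_{\mathbf I\otimes(\mathbf M_t+k\mathbf I)}+\frac k2(x_0-1)^2-\frac k2.$$

The minimizer $\bar x$ therefore has $\bar x_0=1$ and

$$\bar x_t=\zeta_1\otimes\dots\otimes\zeta_t,\tag{19}$$

and the optimality gap at the origin is $k/2$.

### C.3 Main lemma

Let $T_1,\dots,T_W$ be subsets of $[n]$, called *phases*, and put $E_{t,w}:=\sum_{j\in T_w}\mathrm{range}\,\mathbf M_{t,j}$. For $w\le W$, define $\mathcal K^w:=\bigoplus_{t=0}^N\mathcal K_t^w$, where $\mathcal K_0^w:=\mathbb R$ and

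$$\mathcal K^w_t:=\sum_{1\le a(1)\le\dots\le a(t)\le w}E_{1,a(1)}\otimes\dots\otimes E_{t,a(t)}.$$

These spaces increase with $w$ and contain $b$.

**Lemma 4.** *(i) If $j\in T_w$, then $\mathbf A_j\mathcal K^w\subseteq\mathcal K^w$.*

*(ii) If every phase is $p$-blocked by one of the three links, then*

$$\mathrm{dist}^2(\bar x,\mathcal K^W)\ge\sum_{t=0}^N(1-\eta)^{2t}\,\mathrm{Prob}\big(\mathrm{Bin}(\lfloor t/3\rfloor,p)\ge W\big).$$

*Proof.* (i) By definition,

$$\mathcal K^w_{t-1}\otimes E_{t,w}\subseteq\mathcal K^w_t\subseteq\mathcal K^w_{t-1}\otimes\mathcal H_t.$$

For $x\in\mathcal K^w$, the vector $u=(\mathbf I\otimes\mathbf M_{t,j})(x_t-x_{t-1}\otimes e_t)$ thus lies in $\mathcal K^w_{t-1}\otimes E_{t,w}$. Link $t$ contributes $u\in\mathcal K^w_t$ to block $t$ of $\mathbf A_jx$, and $-(\mathbf I\otimes e_t^\top)u\in\mathcal K^w_{t-1}$ to block $t-1$. The other quadratic terms of (18) only rescale blocks.

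(ii) Fix $t\ge1$ and put $\hat\zeta_i:=\zeta_i/\|\zeta_i\|$. Let $\Pi^0_{i,w}$ be the orthogonal projector onto $E_{i,w}$ for $w\le W$, and the identity for $w>W$. Let $\Pi^1_{i,w}:=\mathbf I-\Pi^0_{i,w}$. For $s\in\{0,1\}^t$, define

$$\psi_s:=\bigotimes_{i=1}^t\Pi^{s_i}_{i,\;1+s_1+\dots+s_{i-1}}\hat\zeta_i.$$

Summing over $s_t$, then $s_{t-1}$, and so on, gives $\sum_s\psi_s=\bar x_t/\|\bar x_t\|$. If $s\ne s'$, the factors of $\psi_s$ and $\psi_{s'}$ at the first differing position are orthogonal. Hence the $\psi_s$ are orthogonal, and the numbers $\|\psi_s\|^2$ form a probability distribution on $\{0,1\}^t$.

Under this distribution, suppose $w-1<W$ ones have occurred before position $i$. Then $s_i=1$ with conditional probability $\mathrm{dist}^2(\hat\zeta_i,E_{i,w})$. Each consecutive triple of positions contains a link that $p$-blocks $T_w$. So each triple produces a one with conditional probability at least $p$, until $W$ ones have occurred. The total probability $P$ of the strings with $W$ ones is therefore at least $\mathrm{Prob}(\mathrm{Bin}(\lfloor t/3\rfloor,p)\ge W)$.

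We claim that $\psi_s\perp\mathcal K_t^W$ for each such string. Let its ones be at positions $i_1<\dots<i_W$, and consider any nondecreasing $a:[t]\to[W]$. The map $w\mapsto a(i_w)$ is a nondecreasing map of $[W]$ to itself, so it has a fixed point $w$. At position $i_w$, the factor of $\psi_s$ is orthogonal to $E_{i_w,w}=E_{i_w,a(i_w)}$. This proves the claim.

The sum of these $\psi_s$ is orthogonal to $\mathcal K_t^W$. Its squared norm and its inner product with $\bar x_t/\|\bar x_t\|$ both equal $P$. Hence $\mathrm{dist}^2(\bar x_t,\mathcal K_t^W)\ge P\|\bar x_t\|^2$. Use (16) and (19), and sum over $t$. ∎

### C.4 Arbitrary methods

**Lemma 5.** *Let $\mathcal B$ be a $\beta$-barrier, and suppose that some link $p$-blocks every $T\in\mathcal B$. Let $W_0\ge16$ be an integer. If an $\varepsilon$-accurate method has total cost at most $\beta(W_0-16)/24$, then for every $N$,*

$$\varepsilon\ge\frac\eta4\sum_{t=0}^N(1-\eta)^{2t}\,\mathrm{Prob}\big(\mathrm{Bin}(\lfloor t/3\rfloor,p)\ge W_0\big).\tag{20}$$

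*Proof.* **STEP 1 (The instance).** Use the given link as the third link of the chain. Let the method make at most $Q$ calls. Put $D:=8d_0(Q+1)$, and fix a unit vector $o\in\mathbb R^D$. Draw a Haar-distributed orthogonal matrix $\mathbf U$ on $\mathbb R^{d_0}\otimes\mathbb R^D$, and set

$$f_j(x):=\tfrac12\,x^\top\mathbf U(\mathbf A_j\otimes\mathbf I)\mathbf U^\top x-\tfrac{L_j}Lk\,\langle\mathbf U(b\otimes o),x\rangle.$$

Assumptions 1 and 2 hold. The minimizer is $\mathbf U(\bar x\otimes o)$, and the initial gap is $k/2$.

**STEP 2 (Counting phases).** Cut the run into consecutive *windows*. A window closes with the first round after which the union of its sets lies outside $\mathcal B$. Let $Z$ be the number of closed windows.

Condition on $\mathbf U$ and on the history at the start of a window. Stop the method when the window closes, or just before the price of the window would exceed $\beta$. This is a policy with budget $\beta$. So the window closes at price at most $\beta$ with conditional probability at most $1/2$.

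At most $Z+1$ windows are started, and every other closed window costs more than $\beta$. Therefore

$$\mathbb EZ\le\tfrac12(\mathbb EZ+1)+\frac{W_0-16}{24}.$$

Here $\mathbb EZ$ is finite, because prices are bounded away from zero.

Split each closed window into three phases. The first is the union of its sets before the closing round, which lies in $\mathcal B$. The other two are $S\cap I_1$ and $S\cap I_2$, where $S$ is the set of the closing round. Clients do not interact within a round, so we may order the calls of that round accordingly. The rounds after the last closed window form one more phase in $\mathcal B$.

We obtain $W=3Z+1$ phases, each $p$-blocked by one of the links, and the calls in phase $w$ involve only components in $T_w$. The bound on $\mathbb EZ$ gives $\mathbb EW\le W_0/4$. Hence $W\le W_0$ with probability at least $3/4$.

**STEP 3 (Revealing the rotation gradually).** Let $G_1,\dots,G_{Q+1}$ be independent standard Gaussian $d_0\times D$ matrices. We generate $\mathbf U$ along the run, keeping a subspace $\mathcal R$ on which it has been revealed. Initially $\mathcal R=\mathrm{span}(b\otimes o)$. By invariance of the Haar measure, given everything revealed so far, $\mathbf U$ is a uniformly random isometry from $\mathcal R^\perp$ onto $(\mathbf U\mathcal R)^\perp$.

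Suppose the $i$-th query point $x$ has a nonzero part orthogonal to $\mathbf U\mathcal R$. The preimage of its direction is uniform on the unit sphere of $\mathcal R^\perp$. We realize it as the normalized projection of $G_i$ onto $\mathcal R^\perp$, and add it to $\mathcal R$. In either case, $\mathbf U^\top x$ is now determined and lies in $\mathcal R$. This also determines the function value.

The vector returned by the oracle is $\mathbf Uy$, where $y$ is determined by $\mathbf U^\top x$ and the call. For both gradients and proximity operators, $y$ belongs to every $(\mathbf A_j\otimes\mathbf I)$-invariant subspace containing $\mathcal R$. We add $y$ to $\mathcal R$ and reveal its image. The output $\hat x$ is treated as a final query point.

Let $\mathcal Z\subseteq\mathbb R^D$ be the span of the rows of all the $G_i$. The space $\mathbb R^{d_0}\otimes\mathcal Z$ contains each $G_i$ and is invariant under each $\mathbf A_j\otimes\mathbf I$. By Lemma 4(i) and induction, throughout phase $w$,

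$$\mathcal R\subseteq\mathcal K^w\otimes o+\mathbb R^{d_0}\otimes\mathcal Z.\tag{21}$$

**STEP 4 (The error).** Let $\Pi$ project onto $\mathcal Z^\perp$. Apply $\mathbf I\otimes\Pi$ to $\mathbf U^\top\hat x-\bar x\otimes o$ and use (21). This gives

$$\|\hat x-x_\star\|^2\ge\|\Pi o\|^2\,\mathrm{dist}^2(\bar x,\mathcal K^W).$$

The subspace $\mathcal Z$ is uniformly distributed and has dimension $D/8$. By Markov's inequality, $\|\Pi o\|^2\ge1/2$ with probability at least $3/4$. With probability at least $1/2$, this event and $W\le W_0$ both hold.

By strong convexity and Lemma 4(ii), the expected optimality gap is at least $\mu/8$ times the sum in (20). Dividing by the initial gap $k/2$ proves (20). ∎

### C.5 Proof of Theorem 3

**(a)** Apply Lemma 3, and take $\lambda=v/24$. Since $v\ge V(B)/4$, we have $\lambda\ge10^4\mu$ and $\eta\le1/100$. The matrices $\frac{L_j}8\mathbf P_j$ can be rescaled to a link.

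For $T\in\mathcal B$, (16) shows that the distance from $\zeta$ to $\sum_{j\in T}\mathrm{range}\,\mathbf P_j$ is at least $1/\sqrt2-1/10\ge1/2$. Since $\|\zeta\|\le1$, the link $\frac14$-blocks $T$.

Set

$$W_0:=\Big\lfloor\frac{\log(1/\varepsilon)}{192\,\eta}\Big\rfloor\ge32,\qquad N:=24W_0+\lfloor1/\eta\rfloor.$$

For $t\ge24W_0$, the probability in (20) is at least $1/2$. This is Markov's inequality for the waiting time until $W_0$ successes, whose mean is $4W_0$. There are at least $1/\eta$ such terms, and $1-\eta\ge e^{-2\eta}$. So the right side of (20) is at least

$$\tfrac18e^{-96\eta W_0-4}\ge\tfrac18e^{-4}\sqrt\varepsilon>\varepsilon.$$

By Lemma 5, every $\varepsilon$-accurate method costs more than

$$\frac{\beta(W_0-16)}{24}\ge c\,\beta\sqrt{\frac v\mu}\,\log\frac1\varepsilon.$$

Since $\beta\sqrt v=B\sqrt{V(B)}/24$, part (a) follows.

**(b)** By Section A.2, the proper subsets of $[n]$ form a $(C_{\rm all}/3)$-barrier. Take $\lambda=\min\{\mu,L_{\min}/24\}$ and $e=\mathbf 1/\sqrt n\in\mathbb R^n$. Let $\mathbf M_j$ be $\lambda$ times the projector onto coordinate $j$. This is a link with $\zeta$ parallel to $e$, so it $\frac1n$-blocks every proper subset.

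Here $k\le2\mu$. Hence $\eta\ge1/2$ and

$$1-\eta=\frac{\mu\lambda}{k^2}\ge\frac{L_{\min}}{24L}=e^{-\Lambda}.$$

Also $1/n\ge e^{-\Lambda}$. Set $W_0:=\lfloor\log(1/\varepsilon)/(14\Lambda)\rfloor\ge32$ and $N:=3W_0$. The term $t=N$ alone makes the right side of (20) at least

$$\tfrac18e^{-7\Lambda W_0}\ge\tfrac18\sqrt\varepsilon>\varepsilon.$$

Lemma 5 now gives part (b). ∎

### C.6 Proof of Theorem 1

The upper bound is Theorem 2. If $\Gamma\ge4000\,C_{\rm all}$, choose $B\le C_{\rm all}$ with $B\sqrt{V(B)/\mu}\ge\Gamma/2$. Then $V(B)\ge10^6\mu$, and Theorem 3(a) applies. Otherwise, apply Theorem 3(b). ∎

## D Analysis of the Examples

### D.1 Proof of Corollary 1

When $L_j=L/n$, the risk is $L$ times the worst mean squared error for the *average* of the $a_j$, subject to $\frac1n\sum_ja_j^2\le1$.

**Row 2.** Here $C_{\rm all}=c_0+c_1M+c_2n$. The budgets $c_0/2$, $c_1M/2$ and $c_2n/2$ reach, respectively, no device, at most half the hubs, and at most half the devices. By (5), their risks are at least $L$, $L/(2M)$ and $L/(2n)$. This gives the lower bound on $\Gamma$.

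For $1\le s\le n$, sample $\min\{M,\lceil s\rceil\}$ hubs and $\lceil s/M\rceil$ devices in each, uniformly without replacement, and use the sample mean. Splitting the variance into parts between and within hubs shows that the risk is at most $L/s$. It is zero for $s=n$. The price is at most $c_0+2c_1\min\{M,s\}+2c_2s$.

Given $B$ with $V(B)>0$, take $s=\min\{n,2L/V(B)\}$. This survey has risk below $V(B)$, so its price exceeds $B$. Hence

$$B\sqrt{V(B)/\mu}\le\big(c_0+2c_1\min\{M,s\}+2c_2s\big)\sqrt{2\kappa/s},$$

which is at most a constant times the value in the table.

**Row 1.** Here $C_{\rm all}=1+\delta m$. For the lower bound, use the budgets $(1+\delta)/2$ and $\delta m/2$ as above. For the upper bound, sample $\lceil s/M\rceil$ points on every client. This has risk at most $L/s$ and price at most $1+\delta+\delta s/M$, and we conclude in the same way.

**Row 3.** Budget $B$ reaches all components with $t_j\le B$ in one round, and cannot reach any other. By (5) and the Cauchy–Schwarz inequality, $V(B)=L(\{j:t_j>B\})$. Also $C_{\rm all}=\max_jt_j$.

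**Row 4.** Covering the array requires all rows or all columns, so $C_{\rm all}=\Theta(m\log m)$. We have $V(B)=L$ for $B<1$. It remains to show that $V(B)=\mathcal O(L/B^2)$.

Play $t=\lfloor B\rfloor\ge4$ rounds and put $s=\lfloor t/4\rfloor$. With probability at least $1-2e^{-t/8}$, we obtain at least $s$ independent uniform rows and $s$ independent uniform columns. Otherwise we output zero. Using the first $s$ of each, estimate the average by

$$(\text{mean over the rows})+(\text{mean over the columns})-(\text{mean over their }s^2\text{ intersections}).$$

Decompose $a$ into its mean, row effects, column effects, and a remainder $\gamma$ with zero row and column sums. The row and column effects cancel in the estimate. The error is minus the mean of $\gamma$ over the intersections, and these $s^2$ values are uncorrelated. Hence the risk is at most $L/s^2+2Le^{-t/8}$. ∎

### D.2 Proof of Theorem 4

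**STEP 1 (The architecture).** For large $M$, there is a graph on $M$ vertices with all degrees in $[\sqrt M/2,\,2\sqrt M]$ in which every set of $s$ vertices spans at most

$$s^2/\sqrt M+3s\log M\tag{22}$$

edges. Indeed, include each edge independently with probability $M^{-1/2}$. The number $Y$ of edges within a fixed $s$-set satisfies $\mathbb Ee^Y\le e^{s^2/\sqrt M}$. So (22) fails for this set with probability at most $M^{-3s}$. A union bound over the sets, together with Chernoff's bound for the degrees, proves existence.

The vertices are the hubs and the edges are the clients, each with one component. Thus $M^{3/2}/4\le n\le M^{3/2}$. Polling the edges at one vertex costs $1$, and polling all edges costs $\sqrt M$.

**STEP 2 (Reaching is cheap).** Poll each hub with frequency $\tau/M$, and everybody with frequency $\tau/\sqrt M$. The total price is $2\tau$. A nonempty set $U$ of edges that touches $s$ vertices is reached with frequency $\tau(s/M+M^{-1/2})$. By (22),

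$$\frac{|U|}n\le12\log M\,\big(s/M+M^{-1/2}\big)^2.$$

So $\tau=\sqrt M+\sqrt{12\kappa\log M}$ is feasible, and $\Gamma_{\rm reach}=\mathcal O(\sqrt{\kappa\log n})$.

**STEP 3 (Estimating is expensive).** Consider a survey with budget $B=\sqrt M/2$ and risk $v$, and put $u:=\mathbf 1-w$. Take as test vectors the all-ones vector, the indicators of the stars, and the indicators of single edges. Their squared norms sum to $4n$. Let $R$ be the sum of $\langle u,a\rangle^2$ over these vectors $a$. By (2),

$$\mathbb ER\le\frac{4vn^2}L.\tag{23}$$

The survey polls a set $X$ of at most $\sqrt M/2$ hubs, which cover at most $M\le n/2$ edges. The indicator of the uncovered edges is

$$\mathbf 1-\sum_{i\in X}\mathbf 1_{\mathrm{star}(i)}+\sum_{\text{edges }j\subseteq X}\mathbf 1_{\{j\}}.$$

Its inner product with $u$ is at least $n/2$, because $w$ vanishes on uncovered edges. By (22), it is a signed sum of $\mathcal O(\sqrt M\log M)$ distinct test vectors. The Cauchy–Schwarz inequality therefore gives $R\ge cn^2/(\sqrt M\log M)$ for every outcome.

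Comparing with (23), we get

$$V(B)\ge\frac{cL}{\sqrt M\log M}.$$

For $\kappa\ge n$ and large $M$, this exceeds $10^6\mu$. Theorem 3(a) then yields

$$\mathrm{Cost}_\star(\varepsilon)\ge c\,M^{1/4}\sqrt{\frac\kappa{\log M}}\,\log\frac1\varepsilon.$$

Since $M^{1/4}\ge n^{1/6}$ and $\log M\le\log n$, the theorem follows. ∎
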